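# Weak Minor Components in Non-Binary Associative Memories: A Tight Reduction to Exact Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subspace associative memory stores $Q$-ary patterns of length $n$ that satisfy $n-k$ exact linear constraints. Salavati, Kumar and Shokrollahi proposed to admit also patterns with weak minor components, for which the constraints hold only approximately. We determine how much more general this is, up to constant factors in the exponent. Suppose that the $n-k$ smallest eigenvalues of the correlation matrix sum to at most $\lambda n$, where $0<\lambda\le Q^{-2}$, and put
$$\varepsilon=\frac{\ln\big(Q\ln(1/\lambda)\big)}{\ln(1/\lambda)}.$$

Our first result is that some affine subspace of dimension $k$ contains at least a $\frac12Q^{-O(\varepsilon n)}$ fraction of the patterns. Thus, for fixed $Q$, vanishing minor components cannot improve on exact subspaces in the trade-off between capacity exponent and error correction, when the recall procedure is unrestricted. Our second result is a matching example. For $k=\lfloor rn\rfloor$ with fixed $0<r<1$, and all large $n$, we construct such a data set in which every $k$-dimensional affine subspace contains at most a $Q^{-\Omega(\varepsilon n)}$ fraction of the patterns. The iterated logarithm in $\varepsilon$ is therefore necessary, even for binary neurons.

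## I. Introduction

An associative memory stores a set of patterns and retrieves them from noisy queries. The Hopfield network [1] can do this only for $O(n)$ random patterns of length $n$. Salavati, Kumar and Shokrollahi [2] showed that the number becomes exponential when the patterns have bounded integer entries and lie in a subspace of dimension $k<n$. Their network learns a matrix $W$ that annihilates every pattern. For a query $x+z$, the vector $W(x+z)=Wz$ then depends on the noise alone, and the recall algorithms rely on this fact.

Data rarely lie exactly in a subspace. The abstract of [2] accordingly announces an extension to patterns with *weak minor components*, meaning that the smallest eigenvalues of their correlation matrix tend to zero. The theorems of that paper, however, treat exact subspaces only. This leaves a basic question open: how much does the extension enlarge the model? For real-valued patterns, an arbitrarily small perturbation destroys all exact constraints. Bounded integer patterns may be more rigid.

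In this paper we measure that rigidity. We ask for the largest fraction of a data set that must satisfy $n-k$ exact affine constraints, given that its $n-k$ smallest eigenvalues sum to at most $\lambda n$. For $\lambda\le Q^{-2}$, $k=\lfloor rn\rfloor$ and large $n$, the answer is
$$Q^{-\Theta(\varepsilon n)},\qquad \varepsilon=\frac{\ln\big(Q\ln(1/\lambda)\big)}{\ln(1/\lambda)},$$
with constants that depend only on $r\in(0,1)$.

For fixed $Q$, the loss is $Q^{-o(n)}$ whenever $\lambda\to0$, however slowly. In this sense the extension reduces to the original model. The convergence is slow, though. To retain a $Q^{-\delta n}$ fraction of every data set for a small $\delta$, the eigenvalue level must be as low as $\lambda=(\delta/Q)^{\Theta(1/\delta)}$.

Section II defines the problem and reviews earlier work. Section III proves the reduction, and Section IV constructs the matching example. Section V draws the consequence for pattern retrieval capacity, and Section VI concludes. Two auxiliary lemmas are proved in the Appendices.

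## II. Problem Formulation and the Neural Model

### A. The Model

Neurons take states in $\mathcal Q=\{0,\dots,Q-1\}$, where $Q\ge2$. A data set is a nonempty set $\mathcal X\subseteq\mathcal Q^n$, and its correlation matrix is $|\mathcal X|^{-1}\sum_{x\in\mathcal X}xx^T$.

**Definition 1.** Let $0<k<n$. We call $\mathcal X$ a *$(Q,n,k,\lambda)$ data set* if the $n-k$ smallest eigenvalues of its correlation matrix sum to at most $\lambda n$. Equivalently, some linear subspace $E$ of dimension $k$ satisfies
$$\frac1{|\mathcal X|}\sum_{x\in\mathcal X}\operatorname{dist}(x,E)^2\le\lambda n, \tag{1}$$
where the distance is Euclidean.

The case $\lambda=0$ is the subspace model of [2]. Throughout the paper,
$$0<\lambda\le Q^{-2},\qquad \Lambda=\ln(1/\lambda),\qquad \varepsilon=\varepsilon(Q,\lambda)=\frac{\ln(Q\Lambda)}{\Lambda}.$$
Note that $\Lambda>1$ and $(\ln2)/\Lambda\le\varepsilon<1$. Implied constants are absolute unless a subscript shows otherwise.

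### B. The Problem

We seek a matrix $W$ of rank $n-k$ and a bias vector $h$ such that $Wx=h$ for as many patterns as possible. In other words, we seek an affine subspace of dimension $k$ that contains many patterns. The rows of $W$ need not be close to the minor components. The bias can be removed at the price of one constraint, since an affine subspace of dimension $k$ lies in a linear subspace of dimension $k+1$.

### C. Related Works

The subspace model originates in [3] and was given a learning algorithm in [2]. Karbasi, Salavati and Shokrollahi [4] corrected a linear number of random errors by using overlapping clusters. They also adapted their method to data that lie approximately in a subspace, such as images, but their capacity theorem concerns exact subspaces. Mazumdar and Rawat [5] obtained provable learning and adversarial error correction, again for exact constraints. Chaudhuri and Fiete [6] achieved exponential capacity with a different type of constraint node. We know of no earlier bounds for the problem of Section II-B.

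Several mathematical results are close to it. Alon and Vu [7] showed that the inverse of a $0/1$ matrix can have entries of size $n^{(1/2+o(1))n}$. A single constraint on binary vectors can therefore be extremely accurate without being exact. Lück [8] bounded the density of small nonzero eigenvalues of integer matrices of bounded norm by $O(1/\log(1/\lambda))$, and Grabowski [9] showed that this is nearly optimal. Our determinant comparison follows the idea of Lück's argument. His bound does not apply directly, because a correlation matrix is not integral.

The main tool for our reduction is the reverse Minkowski theory of Regev and Stephens-Davidowitz [10]. Using their main theorem directly in our proof would add a term of order $(\ln\ln n)/\Lambda$ to $\varepsilon$, which gives nothing for fixed $\lambda$. We avoid this by running their argument with an ellipsoid of Pisier [11].

Our example uses expander codes [12] over the reals, with an almost Euclidean inner subspace as in Guruswami, Lee and Wigderson [13]. The graphs are the cyclic lifts of Agarwal, Chandrasekaran, Kolla and Madan [14], which Panteleev and Kalachev [15] used to build quasi-cyclic codes. Unwrapping such a code into a convolutional code is a standard device [16].

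### D. Solution Overview

For the reduction, we stretch $\mathbb Z^n$ along the minor components. Most patterns remain short, while the determinant becomes very large. The stretched lattice must then have a quotient of rank at least $n-k-O(\varepsilon n)$ with few short vectors. This quotient supplies the exact constraints.

The example starts from the recursion $y_i=u_i-su_{i-1}$. The sum $\sum_{i\le b}s^{-i}y_i$ telescopes to $s^{-b}u_b$, so about $b$ coordinates give one constraint of accuracy $s^{-b}$. To obtain the iterated logarithm we need $s=\Lambda^{\Omega(1)}$, which may be far larger than $Q$. We therefore take $u$ sparse. Two difficulties remain: the entries of $y$ are still too large, and a sparse vector satisfies many exact equations $u_i=0$.

Adding combinations of the check vectors of a shift-invariant expander code resolves both. A suitable combination flattens the large entries. A random combination hides every linear form in $u$ except the codewords, and these have too large a support to avoid a sparse random vector.

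## III. From Minor Components to Exact Constraints

### A. Lattice Preliminaries

A sublattice $L'$ of a lattice $L$ is *primitive* if $L'=L\cap\operatorname{span}L'$. In that case $L/L'$ denotes the projection of $L$ orthogonally to $L'$, and $\det L=\det L'\cdot\det(L/L')$. A lattice is *stable* if it has determinant $1$ and all its nonzero sublattices have determinant at least $1$. Let
$$\rho_\tau(L)=\sum_{v\in L}e^{-\pi\|v\|^2/\tau^2}.$$
We use two standard facts, both found in [10].

1. Every lattice has a *canonical filtration* $0=L_0\subset\dots\subset L_t=L$ by primitive sublattices. Each $L_i/L_{i-1}$ is $\sigma_i$ times a stable lattice, and $\sigma_1<\dots<\sigma_t$.
2. For primitive $L'$, we have $\rho_\tau(L)\le\rho_\tau(L')\rho_\tau(L/L')$.

**Lemma 1.** There are absolute constants $C_1$ and $\tau_0\in(0,1]$ such that every stable lattice $L$ of rank $d$ satisfies $\rho_\tau(L)\le\exp(C_1\sqrt\tau\,d)$ for $0<\tau\le\tau_0$.

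*Proof.* See Appendix A. ∎

### B. The Reduction

**Theorem 2.** There is an absolute constant $C$ with the following property. Let $\mathcal X$ be a $(Q,n,k,\lambda)$ data set with $0<\lambda\le Q^{-2}$. Then there are an integer matrix $W$ of rank $n-k$ and a subset $\mathcal X_0\subseteq\mathcal X$ with $|\mathcal X_0|\ge(1-\sqrt\lambda)|\mathcal X|$ such that
$$|\{Wx:x\in\mathcal X_0\}|\le Q^{C\varepsilon n}.$$
In particular, some affine subspace of dimension $k$ contains at least $\frac12Q^{-C\varepsilon n}|\mathcal X|$ patterns.

*Proof.* Take $E$ as in (1), and let $\mathcal X_0$ consist of the patterns with $\operatorname{dist}(x,E)^2\le\sqrt\lambda\,n$. Markov's inequality gives the bound on $|\mathcal X_0|$.

Let $M=e^{\Lambda/4}$. Let $T$ be the linear map that fixes $E$ and multiplies $E^\perp$ by $M$. The lattice $L=T\mathbb Z^n$ has determinant $M^{n-k}$, and
$$\|Tx\|^2\le(Q-1)^2n+n\le Q^2n\qquad(x\in\mathcal X_0). \tag{2}$$
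Set $\tau=\tau_0/\Lambda^2$ and $\sigma=Q\sqrt\Lambda/\tau$. Let $L'$ be the last member $L_i$ of the canonical filtration with $\sigma_i<\sigma$, or $0$ if there is none. Write $d$ for its rank.

We first bound $d$. The lattice $L/L'$ is generated by the projections of the vectors $Te_j$, each of length at most $M$. Hadamard's inequality gives $\det(L/L')\le M^{n-d}$. Since $\det L'\le\sigma^d$, we obtain $M^{n-k}\le\sigma^dM^{n-d}$. Hence
$$d-k\le\frac{4n\ln\sigma}{\Lambda}=O(\varepsilon n). \tag{3}$$

Next we count short vectors in $L/L'$. Each factor of the filtration above $L'$ is a stable lattice scaled by at least $\sigma$. Fact 2 and Lemma 1 give
$$\rho_{\sigma\tau}(L/L')\le e^{C_1\sqrt\tau\,n}\le e^{C_1n/\Lambda}.$$
A vector of length at most $Q\sqrt n$ contributes at least $e^{-\pi n/\Lambda}$ to this sum. By (2), the projections of $T\mathcal X_0$ to $L/L'$ therefore take at most
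$$e^{(\pi+C_1)n/\Lambda}\le Q^{O(\varepsilon n)} \tag{4}$$
values.

The subspace $T^{-1}\operatorname{span}L'$ is rational, so it is the kernel of an integer matrix $W_0$ with $n-d$ independent rows. The projection of $Tx$ determines $W_0x$. If $d\le k$, let $W$ consist of $n-k$ of these rows. If $d>k$, append $d-k$ standard unit rows so that the rank becomes $n-k$. Each appended row takes at most $Q$ values on $\mathcal Q^n$, so (3) and (4) give the stated bound.

Finally, take the most frequent value of $Wx$ on $\mathcal X_0$ and use $\sqrt\lambda\le\frac12$. ∎

## IV. A Matching Construction

**Theorem 3.** For every $r\in(0,1)$ there is $c>0$ with the following property. Let $Q\ge2$ and $0<\lambda\le Q^{-2}$. Let $n$ be sufficiently large in terms of $r,Q,\lambda$, and put $k=\lfloor rn\rfloor$. Then there is a nonempty $\mathcal X\subseteq\mathcal Q^n$ such that:

1. all patterns are within squared distance $\lambda n$ of one linear subspace of dimension $k$, so $\mathcal X$ is a $(Q,n,k,\lambda)$ data set;
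2. every affine subspace of dimension $k$ contains at most $Q^{-c\varepsilon n}|\mathcal X|$ patterns;
3. the minimum Hamming distance of $\mathcal X$ is at least $\delta n$, where $\delta=\delta(r,Q,\lambda)>0$.

The last property shows that the example is itself able to tolerate a linear number of errors.

### A. Spread Random Vectors

**Definition 2.** A random vector is *$(N,\theta)$-spread* if it lies in any given affine subspace of codimension $j\le N$ with probability at most $2\theta^j$.

Write $[q]=\{0,\dots,q-1\}$. Part (a) of the next lemma is the observation of Odlyzko [17].

**Lemma 4.** (a) A uniform element of $[q]^t$ satisfies a given system of affine equations, whose linear part has rank $i$, with probability at most $q^{-i}$.

(b) Let $\psi$ be an affine surjection, and let $y=\psi(x)$ be $(N,\theta)$-spread. Suppose that, given $y$, every affine subspace of codimension $i$ in the fiber $\psi^{-1}(y)$ contains $x$ with probability at most $\theta^i$. Then $x$ is $(N,\theta)$-spread.

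*Proof.* For (a), some $i$ coordinates of a solution are determined by the others. For (b), let $F$ have codimension $j\le N$, and let $\psi(F)$ have codimension $j-i$. Then $F$ meets each fiber over $\psi(F)$ in codimension $i$. So $\Pr\{x\in F\}\le2\theta^{j-i}\theta^i$. ∎

The following lemma is the core of the construction.

**Lemma 5.** There are an absolute constant $c'>0$ and an absolute positive integer $\Delta$ with the following property. Given $r,Q,\lambda$ as in Theorem 3, there is an integer $B$ with $1/(1-r)\le B=O_r(1/\varepsilon)$ such that, for every sufficiently large multiple $N$ of $\Delta$, some random vector $x\in\mathcal Q^{BN}$ satisfies:

- (i) $x$ is always within distance $\sqrt{\lambda N}$ of a fixed affine subspace of codimension at least $N/2$;
- (ii) $x$ is $(N,Q^{-c'})$-spread.

*Proof of Theorem 3 from Lemma 5.* Let $N$ be the largest multiple of $\Delta$ with $(B-\frac12)N+1\le k$. Since $B\ge1/(1-r)$, we have $BN\le n$. For large $n$, maximality gives
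$$N\ge\frac{rn}{2B},\qquad BN-k\ge\frac N3 .$$
Pad $x$ with zeros to length $n$. The linear span of the subspace in (i) has dimension at most $k$. Hence property 1 holds for every subset of the support of $x$.

Put $\theta=Q^{-c'}$. An affine subspace $F$ of dimension $k$ meets $\mathbb R^{BN}\times\{0\}$ in codimension at least $N/3$, if at all. Thus $\Pr\{x\in F\}\le2\theta^{N/3}$.

The values of $x$ that have probability at most $Q^{-n}/2$ carry total mass at most $1/2$. Divide the other values into $O(n\ln Q)$ classes, within each of which the probabilities differ by a factor of at most $2$. Let $\mathcal X_1$ be the class of largest mass. Then, for all $F$ as above,
$$|\mathcal X_1\cap F|\le O(n\ln Q)\,\theta^{N/3}|\mathcal X_1|.$$

Choose $\delta>0$ so that, for large $n$, Hamming balls of radius $\delta n$ contain at most $\theta^{-N/6}$ points. Greedy selection gives $\mathcal X\subseteq\mathcal X_1$ with property 3 and $|\mathcal X|\ge\theta^{N/6}|\mathcal X_1|$. For large $n$ it follows that $|\mathcal X\cap F|\le\theta^{N/7}|\mathcal X|$. Since $N=\Omega_r(\varepsilon n)$, this is property 2. ∎

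We prove Lemma 5 in three cases. Below, $Q_0$ is a sufficiently large absolute constant.

We use finitely supported vectors $y=(y_i)_{i\in\mathbb Z}$ made of *layers* $y_i\in\mathbb R^N$. Define the shift $(Sy)_i=y_{i-1}$. For an integer $s\ge2$, define
$$\Phi(y)=\sum_is^{-i}y_i\in\mathbb R^N .$$
Then
$$\Phi(Sy)=\Phi(y)/s,\qquad \Phi\big((1-sS)y\big)=0. \tag{5}$$

### B. Large Alphabets

Suppose that $Q\ge Q_0$ and $Q\ge\Lambda$. Take $s=q=\lfloor\sqrt Q\rfloor$ and $b=\lceil\max\{\Lambda/\ln s,\,1/(1-r)\}\rceil$. Let $u_0,\dots,u_b$ be independent and uniform in $[q]^N$. Set $y_0=u_0$ and $y_i=u_i-su_{i-1}$ for $1\le i\le b$.

The map $u\mapsto y$ is invertible, so $y$ is $(N,1/q)$-spread by Lemma 4(a). We also have $\Phi(y)=s^{-b}u_b$. Subtracting this vector from layer $0$ moves $y$ into $\ker\Phi$, which has codimension $N$. The distance moved is at most
$$s^{-b}q\sqrt N\le\lambda Q\sqrt N\le\sqrt{\lambda N}. \tag{6}$$

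Adding $q(q-1)$ to every entry puts all entries in $\mathcal Q$. Finally, $B=b+1=O_r(\Lambda/\ln Q)=O_r(1/\varepsilon)$. This proves Lemma 5 in the first case.

### C. A Shift-Invariant Expander Code

Kashin's theorem [18] gives an absolute constant $C_2\ge1$ such that, for every $\Delta$ divisible by $4$, some subspace of $\mathbb R^\Delta$ of dimension $3\Delta/4$ satisfies $\|f\|_2\le C_2\Delta^{-1/2}\|f\|_1$ for all its elements. After a small perturbation and an increase of $C_2$, we may take this subspace to be rational. Let $K$ be its orthogonal complement, and fix an integer basis of $K$. The basis has $\Delta/4$ elements.

Put $\beta=(8C_2)^{-2}$. If $z\in\mathbb R^\Delta$ has at most $\beta\Delta$ nonzero entries and $f\perp K$, then Cauchy–Schwarz gives $|\langle f,z\rangle|\le\frac18\|f\|_1\|z\|_\infty$. This has two consequences.

- **(K1)** A nonzero $f\perp K$ has more than $\beta\Delta$ nonzero entries. Otherwise $z=\operatorname{sign}f$ would violate the inequality.
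- **(K2)** If $z$ has at most $\beta\Delta$ nonzero entries, then $\|z+\kappa\|_\infty\le\frac18\|z\|_\infty$ for some $\kappa\in K$. This follows from the duality of $\ell_1$ and $\ell_\infty$.

Now take a simple $\Delta$-regular *base graph* with $N$ edges. Orient each edge $a$ from $a^-$ to $a^+$, and give it a label $\delta_a\in[w]$, where $w\ge2$ is an integer. Define an infinite graph $G$ as follows. Its vertices are the pairs $(v,i)$, with $v$ a base vertex and $i\in\mathbb Z$. Its edge $(a,i)$ joins $(a^-,i)$ to $(a^+,i+\delta_a)$.

Layered vectors are thus functions on the edges of $G$. The edges at a vertex $(v,i)$ lie in layers $i-w+1,\dots,i$. We call $i$ the *index* of the vertex.

**Lemma 6.** Let $\alpha=\beta^2/2$. There is an absolute constant $\Delta$, divisible by $4$, with the following property. For every $w\ge2$ and every sufficiently large multiple $N$ of $\Delta$, the graph $G$ can be chosen so that each nonempty set of at most $\alpha Nw$ edges has a vertex incident with at least one and at most $\beta\Delta$ of them.

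*Proof.* See Appendix B. ∎

Fix such a graph, and order the edges at each base vertex. This places a copy of the basis of $K$ on the edges at every vertex of $G$. We call the resulting layered vectors *checks*, and give each the index of its vertex. The shift of a check is a check. The checks form $(2N/\Delta)(\Delta/4)=N/2$ orbits under $S$, so (5) shows that
$$U=\operatorname{span}\{\Phi(\kappa):\kappa\text{ is a check}\}\quad\text{has dimension at most }N/2. \tag{7}$$
At any edge, the absolute values of all checks sum to at most an absolute integer constant $c_0$.

**Lemma 7.** (a) A nonzero layered vector orthogonal to all checks has more than $\alpha Nw$ nonzero entries.

(b) Let $\ell\ge1$. Suppose that $z$ has at most $\alpha Nw/\Delta^\ell$ nonzero entries, all in layers $[i_1,i_2]$. Then some real combination $\kappa$ of checks satisfies
$$\|z+\kappa\|_\infty\le4^{-\ell}\|z\|_\infty .$$
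The indices and the supports of the checks used lie in $[i_1-\ell w,\,i_2+\ell w]$.

*Proof.* Part (a) follows from Lemma 6 and (K1).

For (b), use Lemma 6 to pick a vertex incident with between $1$ and $\beta\Delta$ edges of the support. Assign these edges to the vertex, remove them, and repeat. No vertex is picked twice. This writes $z$ as a sum of pieces at distinct vertices, each with at most $\beta\Delta$ nonzero entries.

Apply (K2) to every piece. Each edge has two endpoints, so the new vector has supremum norm at most $\|z\|_\infty/4$. Its support is at most $\Delta$ times as large. The indices and supports of the checks used are within $w$ layers of the old support. Perform this step $\ell$ times. ∎

### D. Small Alphabets

Suppose that $Q_0\le Q<\Lambda$. Put $c_1=4+2c_0$ and
$$q=\Big\lfloor\frac{Q-1}{2c_1+2}\Big\rfloor,\qquad \ell=\Big\lfloor\frac{\ln\Lambda}{2\ln(2\Delta)}\Big\rfloor,\qquad s=2^\ell,$$
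$$w=\Big\lceil\frac{66\,\Delta^\ell\ln q}{\alpha^2}\Big\rceil,\qquad R=\Big\lceil\frac{32N\ln q}{\alpha}\Big\rceil .$$
Let $b$ be the least multiple of $w$ that is at least $\max\{\Lambda/\ln s,\,1/(1-r)\}$.

Here $\ln s=\Theta(\ln\Lambda)$ and $(\ell+1)ws=O(\sqrt\Lambda\ln^2\Lambda)$. For large $Q_0$ we therefore have $q\ge\sqrt Q$, $\ell\ge1$, and
$$2R\Delta^\ell\le\alpha Nw,\qquad 4(\ell+1)ws\le b=O_r(\Lambda/\ln\Lambda)=O_r(1/\varepsilon). \tag{8}$$

*1) The random vector.* Divide layers $0,\dots,b-1$ into *windows* $[jw,(j+1)w)$. The first $\ell+1$ and the last $\ell+1$ windows are *outer*, and the others are *inner*. A check is *admissible* if its index lies in $[w-1,b]$. Admissible checks are supported in layers $[0,b]$.

Choose the following objects independently.

- The vector $u'$ has uniform entries from $[q]$ in the outer windows and is zero elsewhere.
- The vector $u''$ has uniform entries from $[q]$ in layer $b$ and is zero elsewhere.
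- The vector $\kappa'$ is a combination of all admissible checks, with uniform coefficients from $[q]$.
- In each of $R$ rounds, one uniformly random position is marked in every inner window. Let $Z$ be the set of marked positions. The vector $u$ has uniform entries from $[q]$ on $Z$ and is zero elsewhere.

All entries and coefficients are drawn independently. Those in the first three items are called the *dense variables*.

Let $u^{(j)}$ be the part of $u$ in the inner window $j$. The vector $(1-sS)u^{(j)}$ has at most $2R$ nonzero entries. They have size at most $sq$ and lie in layers $[jw,(j+1)w]$. By (8), Lemma 7(b) applies to this vector. The checks it uses have indices in
$$[(j-\ell)w,\,(j+\ell+1)w]\subseteq[w,\,b-w],$$
so they are admissible.

Each layer belongs to at most $2\ell+2$ of these intervals. The sum of the flattened vectors thus has entries of size at most $(2\ell+2)4^{-\ell}sq\le2q$. Round the total coefficient of each check to an integer. We obtain an integer combination $\kappa(u)$ of admissible checks, depending only on $u$, with
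$$\|(1-sS)u+\kappa(u)\|_\infty\le2q+c_0. \tag{9}$$
Define the integer vector
$$y=(1-sS)(u+u')+u''+\kappa(u)+\kappa',$$
and regard it as an element of $\mathbb R^{(b+1)N}$, with layers $0,\dots,b$.

*2) The minor components.* By (5), we have $\Phi(y)\in s^{-b}u''_b+U$. Subtracting $s^{-b}u''_b$ from layer $0$ moves $y$ into $\Phi^{-1}(U)$. This subspace has codimension at least $N/2$ by (7). As in (6), the distance moved is at most $\sqrt{\lambda N}$.

*3) The vector $y$ is $(N,1/q)$-spread.* Let $F$ be an affine subspace of codimension $j\le N$. Let $\mathcal D$ be the $j$-dimensional space of linear forms that are constant on $F$. Let $\mathcal D'\subseteq\mathcal D$ consist of the forms $\varphi$ for which every dense variable has coefficient zero in $\langle\varphi,y\rangle$. Put $j'=\dim\mathcal D'$.

For $\varphi\in\mathcal D'$, define a layered vector $f=f(\varphi)$ by $f_i=\varphi_i-s\varphi_{i+1}$ for $0\le i<b$, and $f_i=0$ otherwise. The definition of $\mathcal D'$ says that

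- $f$ vanishes on the outer windows;
- $\varphi_b=0$;
- $\varphi$ is orthogonal to all admissible checks.

Consequently the map $\varphi\mapsto f$ is injective, and
$$\langle\varphi,y\rangle=\langle f,u\rangle. \tag{10}$$

We claim that $f$ is orthogonal to every check $\kappa$. If the index of $\kappa$ lies in $[w-1,b-1]$, then both $\kappa$ and $S\kappa$ are admissible, and
$$\langle f,\kappa\rangle=\langle\varphi,\kappa\rangle-s\langle\varphi,S\kappa\rangle=0.$$
Any other check is supported in layers below $w$ or above $b-w$, where $f$ vanishes. This proves the claim. By Lemma 7(a), for every nonzero $\varphi\in\mathcal D'$ the vector $f$ has more than $\alpha Nw$ nonzero entries, all in inner windows.

Now reveal the marks one round at a time. Follow the space of forms $\varphi\in\mathcal D'$ for which $f(\varphi)$ vanishes on all marks so far. If this space is nonzero, fix a nonzero member. Each window has $Nw$ positions, so the next round misses the support of its $f$ with probability at most $e^{-\alpha}\le1-\alpha/2$. The dimension of the space therefore drops with conditional probability at least $\alpha/2$.

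At most $N$ drops are needed. By Chernoff's bound, the space is still nonzero after $R$ rounds with probability at most
$$\Pr\{\mathrm{Bin}(R,\alpha/2)<N\}\le e^{-\alpha R/16}\le q^{-N}.$$

Condition on a set $Z$ for which the space is zero. By (10), the event $y\in F$ imposes a system of rank $j'$ on the entries of $u$ in $Z$. Given also $u$, it imposes a system of rank $j-j'$ on the dense variables. Two applications of Lemma 4(a) bound the conditional probability by $q^{-j}$. Altogether,
$$\Pr\{y\in F\}\le q^{-j}+q^{-N}\le2q^{-j}.$$

*4) Fitting the alphabet.* The term $(1-sS)u'$ is confined to $2((\ell+1)w+1)$ layers. By (9), the entries of $y$ have size at most $c_1sq$ in these layers and at most $c_1q$ elsewhere.

Replace each entry in these layers by a group of $s$ integers, each of size at most $c_1q$, whose sum is that entry. To each group add $\sum_{t=1}^{s-1}\xi_t(e_t-e_{t+1})$, with new independent uniform $\xi_t\in[q]$. Call the result $x$, and let $\psi$ be the map that sums each group.

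The vectors $e_t-e_{t+1}$ of all groups form a basis of $\ker\psi$. Both parts of Lemma 4 then show that $x$ is $(N,1/q)$-spread. Property (i) passes from $y$ to $x$ as well. Indeed, preimages under $\psi$ preserve codimension, and any change of $y$ can be realized by an equal change in one coordinate of each group.

All entries of $x$ have size at most $(c_1+1)q$. Adding $(c_1+1)q$ to them puts them in $\mathcal Q$. The length is $BN$, where $B$ does not depend on $N$ and $b\le B\le3b$ by (8). This proves Lemma 5 in the second case.

### E. Alphabets of Bounded Size

Suppose finally that $Q<Q_0$. Take the vector $y$ supplied by the previous cases for the parameters $Q_0$ and $\lambda'=\min\{\lambda,Q_0^{-2}\}$. We have $\varepsilon(Q_0,\lambda')=\Omega(\varepsilon(Q,\lambda))$. This is immediate if $\lambda'=\lambda$, and otherwise the left side is an absolute constant.

Put $g=Q_0+1$. Replace each entry $a$ of $y$, independently, by a uniform binary string of length $g$ and weight $a+1$. The result $x$ has entries in $\{0,1\}\subseteq\mathcal Q$. The affine map that sums each string and subtracts $1$ returns $y$, and property (i) is preserved as before.

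Given $y$, the fiber is a product of hyperplanes, one for each string. Each hyperplane is affinely spanned by the possible values of its string, because $1\le a+1\le g-1$.

Let $F$ have codimension $i$ in the fiber. Consider its projections onto the first $t$ strings, for $t=1,2,\dots$. Their codimension rises by at most $g$ at each step, so it rises in at least $i/g$ steps. At such a step, given the earlier strings, membership in $F$ confines the new string to a proper affine subspace of its hyperplane. This has probability at most $1-2^{-g}$.

Hence $F$ has conditional probability at most $(1-2^{-g})^{i/g}$. By Lemma 4(b), the vector $x$ is $(N,\theta)$-spread for an absolute constant $\theta<1$. Since $Q<Q_0$, we have $\theta\le Q^{-c'}$ for a suitable absolute $c'>0$. The length has grown by the constant factor $g$. This completes the proof of Lemma 5. ∎

## V. Pattern Retrieval Capacity

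A recall guarantee that holds for each pattern of a data set also holds on every subset. Examples are the correction of any $e$ errors, and a bound on the error probability of each pattern under a given noise model. Theorem 2 therefore has the following consequence.

**Corollary 8.** Let $\mathcal X$ be a $(Q,n,k,\lambda)$ data set with $0<\lambda\le Q^{-2}$, and suppose that some recall procedure meets a given guarantee for each of its patterns. Then there is a data set $\mathcal X'$ of rank at most $k+1$ on which the same procedure meets the same guarantee, with
$$\log_Q|\mathcal X'|\ge\log_Q|\mathcal X|-C\varepsilon n-1.$$

*Proof.* Let $\mathcal X'$ be the set of patterns in the affine subspace of Theorem 2. ∎

For fixed $Q$ and any sequence $\lambda_n\to0$, the two data sets have the same capacity exponent. Any exponent attainable with vanishing minor components is thus attainable with an exact subspace of the same asymptotic dimension ratio.

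**Remark.** Theorem 3 shows that the loss in passing to a subset of a *given* data set is optimal up to a constant. It does not assert that the best data sets of the two models differ by this amount. Also, the matrix $W$ of Theorem 2 need not be sparse, so we do not claim that the recall algorithms of [2] work with it.

## VI. Conclusions and Future Works

For $\lambda\le Q^{-2}$, a fixed dimension ratio and large $n$, making weak minor components exact costs a factor $Q^{\Theta(\varepsilon n)}$ in the number of patterns in the worst case. For a fixed alphabet, the loss per neuron has order $\ln\ln(1/\lambda)/\ln(1/\lambda)$. It tends to zero independently of the network size, but more slowly than any power of $\lambda$.

Our constants are far apart, and the exact leading constant is open. Our reduction also gives no efficient algorithm. It would be interesting to know whether a comparable matrix $W$ can be learned in polynomial time, and whether it can be taken sparse when the approximate constraints are sparse.

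## Appendix A: Gaussian Mass of Stable Lattices

We prove Lemma 1 by the variational argument of [10]. Let $\gamma_\tau$ be the probability measure on $\mathbb R^d$ with density $\tau^{-d}e^{-\pi\|x\|^2/\tau^2}$. Let $V(L)$ be the Voronoi cell of $L$. The following facts are established in [10]. The first is due to Chung, Dadush, Liu and Peikert [19], and the last incorporates a theorem of Bobkov [20].

- **(V1)** $\rho_\tau(L)\,\gamma_\tau(V(L))\le1$.
- **(V2)** For primitive $L'$, we have $\gamma_\tau(V(L))\ge\gamma_\tau(V(L'))\,\gamma_\tau(V(L/L'))$. Each measure is taken in the span of its lattice.
- **(V3)** The stable lattices of rank $d$ form a compact subset of the determinant-one lattices, on which $\gamma_\tau(V(L))$ is continuous. Each lattice on the boundary of this subset has a nonzero proper primitive sublattice $L'$ such that $L'$ and $L/L'$ are stable.
- **(V4)** If $L$ is a local minimum of $\gamma_\tau(V(L))$ among determinant-one lattices, then $\gamma_\tau(V(L))\ge\gamma_\tau(A\,V(L))$ for all $A\in\mathrm{SL}_d(\mathbb R)$.

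We also use Pisier's theorem [11]. There is an absolute constant $C_3$ such that every symmetric convex body $P\subset\mathbb R^d$ admits a centered ellipsoid $D$ with the following property. For all $t\ge1$, the body $P$ is covered by at most $e^{C_3d/t}$ translates of $tD$, and $D$ is covered by at most $e^{C_3d/t}$ translates of $tP$.

Let $P$ have volume $1$, and apply a map in $\mathrm{SL}_d(\mathbb R)$ that makes $D$ a ball. Taking $t=1$ gives $\operatorname{vol}D\ge e^{-C_3d}$. Hence $D$ has radius at least $c_2\sqrt d$, for an absolute $c_2\in(0,1]$.

Let $\tau\le\tau_0=c_2^2$. Taking $t=c_2/\sqrt\tau$ shows that the ball of radius $\sqrt{\tau d}$ is covered by at most $e^{C_3\sqrt\tau\,d/c_2}$ translates of $P$. By Markov's inequality, this ball has $\gamma_\tau$-measure at least $1-\tau/(2\pi)\ge e^{-\tau}$. By Anderson's inequality, no translate of $P$ has larger measure than $P$. So, with $C_1=1+C_3/c_2$, every symmetric convex body of volume $1$ satisfies
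$$\sup_{A\in\mathrm{SL}_d(\mathbb R)}\gamma_\tau(AP)\ge e^{-C_1\sqrt\tau\,d}. \tag{11}$$

We now show by induction on $d$ that $\gamma_\tau(V(L))\ge e^{-C_1\sqrt\tau\,d}$ for every stable $L$ of rank $d$. For $d=1$ this is (11). In general, choose a minimizing stable lattice by (V3). If it is an interior point, apply (V4) and (11). If it lies on the boundary, apply (V3), (V2) and the induction hypothesis. Lemma 1 now follows from (V1). ∎

## Appendix B: Expander Graphs

We prove Lemma 6. Let $\nu=2N/\Delta$ be the number of base vertices. Let $G_w$ be the finite graph obtained from $G$ by reducing indices modulo $w$. It has $\nu w$ vertices and $Nw$ edges. Its spectrum consists of the spectrum of the base graph together with *new* eigenvalues. We use two known results.

- For fixed even $\Delta\ge4$ and all large $\nu$, some simple $\Delta$-regular graph on $\nu$ vertices has all nontrivial eigenvalues at most $2\sqrt\Delta$ in absolute value (Friedman [21]).
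- Suppose that $\Delta\le\sqrt{\nu/(3\ln\nu)}$ and that the largest nontrivial eigenvalue of the base graph has absolute value $\mu\ge\sqrt\Delta$. With independent uniform labels, all new eigenvalues of $G_w$ are $O(\mu)$ in absolute value, with probability at least $1-we^{-\Omega(\nu/\Delta^2)}$ (Agarwal et al. [14]).

The condition $\mu\ge\sqrt\Delta$ holds for large $\nu$ by the Alon–Boppana bound. So for large $N$ we can choose $G_w$ with all nontrivial eigenvalues $O(\sqrt\Delta)$. Fix $\Delta$ so large that this bound is at most $\beta\Delta/2$.

Suppose that a nonempty set $J$ of edges of $G_w$ has more than $\beta\Delta$ edges at every vertex it touches. Let $Y$ be the set of these vertices. The expander mixing lemma gives
$$\beta\Delta|Y|<2|J|\le\frac{\Delta|Y|^2}{\nu w}+\frac{\beta\Delta}2|Y|.$$
Hence $|Y|>\beta\nu w/2$, and so $|J|>\beta^2\Delta\nu w/4=\alpha Nw$.

Now take a nonempty set of at most $\alpha Nw$ edges of $G$. By the preceding paragraph, its image in $G_w$ has a vertex incident with between $1$ and $\beta\Delta$ image edges. Choose a preimage of this vertex that touches the original set. The projection is bijective on the edges at each vertex, so this preimage is incident with at most $\beta\Delta$ edges of the set. ∎
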